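# Cascaded Data Regularization: Near-Optimal Target Reuse When the Target Is Diluted in the General Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-regularized post-training lets a small target set decide how a model is trained on abundant general data. Its population guarantees need new target examples at every step, whereas practice reuses one set throughout. We show that general data can remove almost the entire cost of this reuse. Suppose that per-example gradients have norm at most $C$, that expectations over the general data can be computed, and that the target distribution has KL divergence at most $b\ge1$ from the general one. We give a selection rule, the **Cascaded Subset Update**, whose expected update tracks the population target gradient with time-averaged squared error $\widetilde O(C^2\sqrt b/M)$ from $M$ target examples. The bound holds for every run of at least $2M\sqrt b$ rounds, in any dimension and without convexity. It is optimal up to a factor $O(\log^2M)$ when the checkpoints may be chosen adversarially. In particular, if the target is an $\alpha$-fraction of otherwise arbitrary general data, and its loss is smooth and bounded below, then $\widetilde O(C^2\sqrt{\log(e/\alpha)}/\varepsilon^2)$ target examples suffice to find an $\varepsilon$-stationary point. The exponent of $\varepsilon$ is optimal, and equals that of estimating a single gradient.

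## 1 Introduction

*Post-training* often combines a few examples of the desired behavior with a large general corpus. Hu et al. (2026) propose to treat the corpus as a *data regularizer*: the target examples indicate a direction, and the model follows it using only gradients of general examples. They report the largest gains when the target skill is present in the corpus but diluted by other data.

Their analysis bounds the error of one step when the target batch is independent of the current model. Under a coverage condition, reaching gradient norm $\varepsilon$ then takes order $\varepsilon^{-2}$ steps, each with order $\varepsilon^{-2}$ new target examples. For a fixed, reused target set, their guarantees concern the empirical loss, and they leave the population loss open. Yet protecting a small target set from overfitting is the purpose of the regularizer. This raises the question we study:

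> *If the target is hidden in the general data, how many target examples does an entire nonconvex training run need?*

In this work, we show that it needs about as many as one gradient estimate. We give each general example a weight determined by its accumulated alignment with noisy target signals. Noise limits overfitting, but the usual analysis of such schemes gives a sample size of order $\varepsilon^{-3}$.

To reach $\varepsilon^{-2}$, we apply data regularization to the target set itself. We add less noise, so that the first part of the target set may become overfitted. An overfitted sample behaves like general data: it is biased, and a reweighting removes the bias. A second part of the target set learns that reweighting. Its task is easier, so it overfits less, and a third part corrects it in turn. After $O(\log M)$ levels, the remaining bias is negligible.

Our contributions, for bounded gradients and computable expectations over the general data, are:

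- **Method.** We introduce the Cascaded Subset Update, with a global or a group-wise choice of subsets. The model trains on general examples only.
- **Bias–variance bound.** We prove an oracle inequality for a whole run on a reused target set. Its variance term is $\widetilde O(C^2\sqrt b/M)$, however long the run and whichever optimizer is used (Theorem 3.2).
- **Convergence.** For a diluted target with a smooth, lower-bounded loss, we obtain population stationarity from $\widetilde O(\varepsilon^{-2})$ target examples, without a coverage condition (Corollary 3.4).
- **Optimality.** We show that $\sqrt b/M$ is necessary for tracking gradients at adversarial checkpoints, and that $\varepsilon^{-2}$ is necessary for stationarity (Theorem 3.5 and Proposition 3.6).

## 2 Related Work

### 2.1 Target-Guided Data Selection

LESS (Xia et al., 2024) and GREATS (Wang et al., 2024) select examples by gradient alignment, and Hu et al. (2026) let each parameter group select separately. DoGE (Fan et al., 2024) updates domain weights multiplicatively from alignment scores, as we do for examples.

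Known guarantees for a reused target set depend on the number of weight updates (Bao et al., 2021) or of labeled sources (Mansour et al., 2021), or concern linear regression (Driss et al., 2026). Our dilution assumption is the semi-verified model of Charikar et al. (2017). Their guarantees are for convex losses and have an error floor set by $\alpha$ and the gradient noise.

From target data alone, SGD finds an $\varepsilon$-stationary point with $O(\varepsilon^{-4})$ examples (Ghadimi and Lan, 2013). Variance reduction needs $O(\varepsilon^{-3})$ when the individual losses are smooth (Fang et al., 2018). Both rates are optimal as counts of stochastic gradient calls (Arjevani et al., 2023), and both grow with the smoothness and the initial suboptimality. Our target sample size depends on neither.

### 2.2 Adaptive Data Analysis

Protecting a reused sample by noise is due to Dwork et al. (2015). Zhou et al. (2020) apply it to nonconvex training, with dimension-dependent bounds. The closest method to ours is private multiplicative weights (Hardt and Rothblum, 2010), which has been extended to convex minimization (Ullman, 2015) and initialized from public data (Liu et al., 2021). The level of our cascade that acts on the general data is a vector-valued version of it.

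For scalar queries on a finite domain $\mathcal Z$, that method is accurate on the population with $\widetilde O(\sqrt{\log|\mathcal Z|}/\varepsilon^3)$ examples (Bassily et al., 2016). Lyu and Talwar (2025) show that this is optimal when every answer must be accurate on both the sample and the population. Our guarantee is averaged over rounds, and our answers may be far from the sample mean. The new ingredient is the recursive reweighting of the sample.

Our main lower bound adapts interactive fingerprinting (Hardt and Ullman, 2014; Steinke and Ullman, 2015), with the Beta prior of Steinke and Ullman (2017), to a KL constraint.

## 3 Cascaded Data Regularization

We describe the setting (Section 3.1) and the update (Section 3.2), and then state the upper bounds (Section 3.3) and the lower bounds (Section 3.4). All proofs are in Appendix A.

### 3.1 Problem Setup

**Notation.** Let $\ell(\theta;z)$ be a loss that is differentiable in $\theta\in\mathbb R^d$, with a measurable gradient. The general and target distributions are $\mathbb P_{\rm tr}$ and $\mathbb P_\star$, with expectations $\mathbb E_{\rm tr}$ and $\mathbb E_\star$ over $z$. The target loss is $\mathcal L_\star(\theta)=\mathbb E_\star\ell(\theta;z)$, and its gradient is $g_\star(\theta)=\mathbb E_\star\nabla\ell(\theta;z)$. The *target set* consists of $M$ independent draws from $\mathbb P_\star$, made once. The coordinates are partitioned into $P$ groups, and $v^{(p)}$ is the part of a vector $v$ in group $p$. Logarithms are natural unless a base is shown.

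**Assumption 1 (Bounded gradients).** For all $\theta,z,p$, we have $\|\nabla\ell(\theta;z)^{(p)}\|\le C_p$. We write $C^2=\sum_pC_p^2$.

**Assumption 2 (Abundant general data).** The learner can compute expectations under $\mathbb P_{\rm tr}$.

If $\mathbb P_{\rm tr}$ is uniform on a finite pool, these expectations are finite sums. Both assumptions hold throughout.

**Weightings and subset updates.** Fix a cap $\rho\in(1,\infty]$, and let

$$
\mathcal W=\{w:\ 0\le w\le\rho,\ \mathbb E_{\rm tr}w=1\},\qquad \mathrm{KL}(w)=\mathbb E_{\rm tr}[w\log w]\le\log\rho .
$$

A tuple $w=(w^{(1)},\dots,w^{(P)})\in\mathcal W^P$ defines the update direction

$$
g_w(\theta)^{(p)}=\mathbb E_{\rm tr}\big[w^{(p)}(z)\,\nabla\ell(\theta;z)^{(p)}\big].
$$

For $\rho=n/k$, this is the mean of a subset update. Draw $n$ general examples $z_i$, put each index $i$ in $S_p$ independently with probability $w^{(p)}(z_i)k/n$, and set

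$$
u^{(p)}=\frac1k\sum_{i\in S_p}\nabla\ell(\theta;z_i)^{(p)}. \tag{1}
$$

Each group keeps $k$ examples on average. Global selection is the case $P=1$.

**Error along a run.** A run has $K$ *rounds*. In round $t$, the learner fixes a weighting $w_t$, trains with it for any number of steps, and picks a *checkpoint* $\theta_t$ at which it consults the target set. We measure

$$
\mathrm{MSE}=\frac1K\sum_{t=1}^K\mathbb E\|g_{w_t}(\theta_t)-g_\star(\theta_t)\|^2 ,
$$

where the expectation includes the draw of the target set.

Restricting the update to directions supported by the general data does not by itself control this error.

**Proposition 3.1 (Projection alone can overfit).** *Let $P=1$ and $\rho=2$. Consider the rule that outputs the projection of the empirical target gradient at $\theta_t$ onto $\{g_w(\theta_t):w\in\mathcal W\}$. For every $M$, there is an instance with $\mathbb P_\star\le2\mathbb P_{\rm tr}$, and a choice of each checkpoint from the earlier outputs, on which this rule has average squared error at least $C^2(1-2M/K)$.*

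### 3.2 The Cascaded Subset Update

Fix a budget $b\ge1$, and suppose that $M\ge4$ and $K\ge2M\sqrt b$. Define

$$
\tau_0=\sqrt b,\qquad \tau_j=\frac{2^{1-j}}{5\sqrt{\log M}}\quad(j\ge1),\qquad J=\min\{j\ge1:\tau_j\le1/M\}.
$$

Since $\tau_1\le1/4$, we have $J\le\log_2M\le M/2$. Take disjoint *shards* $D_1,\dots,D_J$ of the target set, of sizes $m_1=\lfloor M/2\rfloor$ and $m_j=m:=\lfloor M/(2J)\rfloor$ for $j\ge2$. Level $0$ of the cascade is the general data, and level $j\ge1$ is the shard $D_j$.

For $0\le j<J$, the noise scale and the learning rate of level $j$ are

$$
s_j=\frac{5\sqrt K}{m_{j+1}\tau_{j+1}},\qquad \lambda_j=\frac{\tau_j}{s_j\sqrt K}.
$$

The method maintains *score functions* $F_0^{(1)},\dots,F_0^{(P)}$ and $F_1,\dots,F_J$ on examples, all initially zero. The last one, $F_J$, stays zero. Let $\phi(x)=\min\{2,\max\{0,1+x\}\}$.

> **Algorithm 1: Cascaded Subset Update, round $t$**
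>
> 1. **Weight.** Set $w_t^{(p)}=\min\{\rho,\exp(F_0^{(p)}+c^{(p)})\}$, where the constant $c^{(p)}$ makes $\mathbb E_{\rm tr}w_t^{(p)}=1$.
> 2. **Train.** Obtain the checkpoint $\theta_t$, and write $q_t(z)=\nabla\ell(\theta_t;z)/C$.
> 3. **Estimate.** Set $A_{0,t}=g_{w_t}(\theta_t)/C$, and for $1\le j\le J$ set
> $$A_{j,t}=\frac1{m_j}\sum_{z\in D_j}\phi(F_j(z))\,q_t(z).$$
> 4. **Compare.** For $0\le j<J$, draw an independent $\xi_{j,t}\sim N(0,I_d)$ and form the *message*
> $$y_{j,t}=A_{j+1,t}-A_{j,t}+s_j\xi_{j,t}.$$
> 5. **Score.** Add $\lambda_0\langle y_{0,t}^{(p)},q_t^{(p)}\rangle$ to each $F_0^{(p)}$. For $1\le j<J$, add $\lambda_j\langle y_{j,t},q_t\rangle$ to $F_j$.

The constant in step 1 exists by continuity, because the scores are bounded and $\rho>1$. The noise enters the scores only through inner products with vectors of norm at most one, which is why $d$ does not appear in our bounds.

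We call the checkpoints **admissible** if each $\theta_t$ is a measurable function of the earlier messages and of a seed $\omega$ that is independent of the target set and the Gaussian noises. This covers any optimizer run on the weighted general data, with its batches included in $\omega$. It also covers an adversary who knows $\mathbb P_\star$ and sees all earlier weightings.

> **Intuition.** The number $\tau_j$ bounds how far level $j$ is from the target distribution. For the general data, this distance is the mismatch. For a shard, it is the overfitting caused by the messages. Correcting level $j$, while overfitting the next level by only $\tau_{j+1}$, costs squared error of order $\tau_j/(\tau_{j+1}m_{j+1})$. Only the ratio matters, so each halving of the distance costs no more than ordinary sampling error.

### 3.3 Bias–Variance Tradeoffs and Convergence

For a fixed $w\in\mathcal W^P$, define the *bias* along the run and the *variance* of the budget $b$ by

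$$
\mathcal B(w)=\frac1K\sum_{t=1}^K\mathbb E\|g_w(\theta_t)-g_\star(\theta_t)\|^2,\qquad
\mathcal V=\frac{C^2\big(\sqrt{b\log M}+\log^2M\big)}{M}.
$$

**Theorem 3.2 (Oracle inequality under reuse).** *Let Assumptions 1 and 2 hold, with $b\ge1$, $M\ge4$ and $K\ge2M\sqrt b$. For all admissible checkpoints and every fixed $w\in\mathcal W^P$ with $\sum_p\mathrm{KL}(w^{(p)})\le b$, Algorithm 1 satisfies*

$$
\sqrt{\mathrm{MSE}}\le\Big(1+\frac{M\sqrt b}{40K}\Big)\sqrt{\mathcal B(w)}+45\sqrt{\mathcal V}.
$$

*In particular, for $P=1$ and $\rho=\infty$, the condition $\mathrm{KL}(\mathbb P_\star\|\mathbb P_{\rm tr})\le b$ implies $\mathrm{MSE}\le45^2\,\mathcal V$.*

With $\rho=n/k$ and $b=\max\{1,P\log(n/k)\}$, every fixed group-wise weighting is a valid comparator. At fixed $C$, refining the partition therefore increases the variance by at most a factor $\sqrt P$.

**From tracking to training.** Suppose a trainer returns checkpoints with $\|g_{w_t}(\theta_t)\|\le\varepsilon_{\rm opt}$. The triangle inequality then bounds the root-mean-square target gradient by $\varepsilon_{\rm opt}+\sqrt{\mathrm{MSE}}$. For a complete guarantee, we analyze SGD.

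**Assumption 3 (Smoothness).** The loss $\mathcal L_\star$ is $\beta$-smooth, and its initial value exceeds its infimum by $\Delta_0<\infty$.

Run $T=KH$ steps $\vartheta_{r+1}=\vartheta_r-\eta u_r$, with $H$ consecutive steps in each round. In round $t$, the update $u_r$ is given by (1) with the weighting $w_t$. The checkpoint $\theta_t$ is drawn uniformly from the $H$ iterates at which that round takes gradients.

**Theorem 3.3 (Population trajectory bound).** *Under Assumptions 1–3, with $\rho=n/k$ and $0<\eta\le1/\beta$, these checkpoints are admissible and*

$$
\frac1T\sum_{r=1}^T\mathbb E\|g_\star(\vartheta_r)\|^2\le\frac{2\Delta_0}{\eta T}+\frac{\beta\eta C^2}{k}+\mathrm{MSE}.
$$

The first two terms can be made arbitrarily small by training longer with a smaller step. By Theorem 3.2, this requires no further target examples.

**Corollary 3.4 (Diluted targets).** *Let Assumptions 1–3 hold, and let $\mathbb P_{\rm tr}=\alpha\mathbb P_\star+(1-\alpha)\mathbb Q$ for an arbitrary distribution $\mathbb Q$, with $k/n\le\alpha<1$. Take $P=1$, $\rho=n/k$, $b=\log(e/\alpha)$ and $K=\lceil2M\sqrt b\rceil$. If $M\ge4$ and*

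$$
M\ge 6075\,\frac{C^2}{\varepsilon^2}\Big(\sqrt{\log(e/\alpha)\log M}+\log^2M\Big),
$$

*then $\eta=\min\{1,k\varepsilon^2/(3C^2)\}/\beta$ and any $T=KH\ge6\Delta_0/(\eta\varepsilon^2)$ give*

$$
\frac1T\sum_{r=1}^T\mathbb E\|g_\star(\vartheta_r)\|^2\le\varepsilon^2 .
$$

*Under the Polyak–Łojasiewicz condition $\|g_\star\|^2\ge2\mu(\mathcal L_\star-\inf\mathcal L_\star)$, the average expected excess target loss is then at most $\varepsilon^2/(2\mu)$.*

Table 1 compares the resulting sample sizes.

**Table 1.** Target examples sufficient for $\varepsilon$-stationarity, leading terms only. Here $\sigma^2$ is the gradient variance per direction.

| Method | Additional condition | Target examples |
|---|---|---|
| SGD on the target | none | $\beta\Delta_0C^2/\varepsilon^4$ |
| Variance reduction on the target | per-example smoothness | $\beta\Delta_0C/\varepsilon^3$ |
| Projection with new batches (Hu et al., 2026) | coverage | $\beta\Delta_0Pn\sigma^2/\varepsilon^4$ |
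| Cascaded Subset Update | dilution | $\widetilde O\big(C^2\sqrt{\log(e/\alpha)}/\varepsilon^2\big)$ |

### 3.4 Lower Bounds

An *estimator* is any randomized procedure that knows $\ell$ and $\mathbb P_{\rm tr}$, receives the target set, and outputs a vector $a_t$ after seeing $\theta_1,\dots,\theta_t$. It need not reweight data, and its computation is unrestricted.

**Theorem 3.5 (The variance term is necessary).** *Let $1\le b\le M^2$ and $K\ge2M\sqrt b$. There are a general distribution and a loss satisfying Assumption 1 with $P=1$ for which the following holds. For every estimator, there are a target with $\mathrm{KL}(\mathbb P_\star\|\mathbb P_{\rm tr})\le b$ and a rule choosing $\theta_t$ from $a_1,\dots,a_{t-1}$ such that*

$$
\frac1K\sum_{t=1}^K\mathbb E\|a_t-g_\star(\theta_t)\|^2\ge10^{-6}\,\frac{C^2\sqrt b}{M}.
$$

Such a rule is admissible for Algorithm 1. The minimax tracking error in this range is thus $C^2\sqrt b/M$, up to a factor $O(\log^2M)$. At $b=M^2$ the error is of order $C^2$, so some closeness between the two distributions is indispensable.

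**Proposition 3.6 (The stationarity exponent is optimal).** *There are a loss, a general distribution and a family of targets satisfying the assumptions of Corollary 3.4 with $\alpha=1/2$, such that every algorithm that outputs $\hat\theta$ from $M$ target examples has $\sup_{\mathbb P_\star}\mathbb E\|g_\star(\hat\theta)\|^2\ge C^2/(16M)$.*

> **Takeaway.** With bounded gradients, the statistical price of reusing the target set is set by its KL distance from the general data. It does not grow with the length of training.

## 4 Discussion

### 4.1 Dilution and Coverage

Coverage asks that each batch contain a subset whose gradient is close to the target gradient, and that subset may change arbitrarily with $\theta$. Our comparator is one weighting for the whole run, but it only has to match the target gradient in expectation. Neither condition implies the other. Our bounds also use $C^2$, which can be much larger than the per-direction variance $\sigma^2$ used by Hu et al. (2026).

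### 4.2 Finite Pools and Computation

Suppose a finite pool of $N$ examples, independent of the target set, contains $\alpha N$ unmarked draws from $\mathbb P_\star$, and let $\rho\ge1/\alpha$. For $P=1$, Theorem 3.2 applies with the comparator that is uniform on those draws. Its bias is their gradient error along the run. Up to the variance term, the learner therefore tracks the target gradient as well as those hidden examples do.

Each round requires scoring the whole pool. However, $\lceil2M\sqrt b\rceil$ rounds suffice for any number of training steps, and the selection state is one number per example and group.

### 4.3 Limitations

Our constants are not optimized, and the bounds are uninformative for target sets of a few dozen examples. We have not evaluated the method empirically. The checkpoint rule in Theorem 3.5 depends on $\mathbb P_\star$, so that theorem does not show that the factor $\sqrt b$ is necessary for finding a stationary point.

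## 5 Conclusion

We showed that general data containing the target can make a whole nonconvex training run nearly as cheap, in target examples, as one gradient estimate. The method applies data regularization first to the general data and then recursively to the target set. For bounded gradients, its tracking error is minimax optimal up to logarithmic factors.

## A Omitted Details from Section 3

Appendices A.1–A.3 prove Theorem 3.2, Appendix A.4 proves the convergence results, and Appendix A.5 proves the negative results. Outside Appendix A.4, we rescale the loss so that $C=1$.

**Notation.** Write $g_t=g_\star(\theta_t)=\mathbb E_\star q_t$ and $d_{j,t}=A_{j+1,t}-A_{j,t}$, so that $\|d_{j,t}\|\le4$. Let $F_{j,t}$ be the score function at the start of round $t$. Let $\mathbb E_t$ condition on the target set, the seed and all noises before round $t$. Under $\mathbb E_t$, the quantities $q_t$, $g_t$ and $A_{j,t}$ are fixed, and $\mathbb E_ty_{j,t}=d_{j,t}$. For a random sequence $v=(v_t)$, define the norm

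$$
\|v\|_K=\Big(\frac1K\sum_{t=1}^K\mathbb E\|v_t\|^2\Big)^{1/2}.
$$

Since $\tau_j\le\sqrt b$, $\tau_{j+1}\le1/4$ and $m_{j+1}\le M/2$, the parameters satisfy

$$
\lambda_j=\frac{\tau_j\tau_{j+1}m_{j+1}}{5K}\le\frac{M\sqrt b}{40K}\le\frac1{80},\qquad
\delta_j:=\frac{\tau_j^2}{\lambda_jK}=\lambda_js_j^2=\frac{5\tau_j}{\tau_{j+1}m_{j+1}}. \tag{2}
$$

We also use the following identity, valid for any vector $v$:

$$
2\langle d_{j,t},v-A_{j,t}\rangle=\|d_{j,t}\|^2+\|A_{j,t}-v\|^2-\|A_{j+1,t}-v\|^2. \tag{3}
$$

### A.1 Overfitting as a Change of Measure

The *transcript* $\Pi$ consists of the seed and all messages. It determines every checkpoint and every score function.

Fix an example $z$ in the shard $D_j$. Let $D$ be the target set, and let $D'$ be obtained by replacing $z$ with an independent draw $z'\sim\mathbb P_\star$. Given the seed and the target set, the messages have a positive density. Let $\Lambda$ be the ratio of this density under $D'$ to the density under $D$, evaluated at the transcript generated from $D$.

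For every integrable function $f$,

$$
\mathbb E[\Lambda f(\Pi,D)]=\mathbb E[f(\Pi',D)], \tag{4}
$$

where $\Pi'$ is generated from $D'$. On the right-hand side, $z$ is independent of $\Pi'$ and the other examples jointly. Weighting by $\Lambda$ thus turns a reused example into a new one.

The next lemma is the standard composition bound for Gaussian noise (Bun and Steinke, 2016; Mironov, 2017), in the form we need.

**Lemma A.1.** *We have $\mathbb E(\Lambda-1)^2\le2\tau_j^2$ and $\mathbb E(\Lambda-2)_+^2\le M^{-4}$.*

*Proof.* Fix $D$, $D'$, the seed and the messages before round $t$. The replacement changes only $A_{j,t}$, and by at most $4/m_j$ in norm. It therefore shifts the mean of $y_{j-1,t}$ and, if $j<J$, that of $y_{j,t}$. Measured in noise standard deviations, the squared length of the shift is at most

$$
\frac{16}{m_j^2}\Big(\frac1{s_{j-1}^2}+\frac1{s_j^2}\Big)
=\frac{16}{25K}\Big(\tau_j^2+\frac{m_{j+1}^2}{m_j^2}\tau_{j+1}^2\Big)\le\frac{\tau_j^2}K ,
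$$

where the second term is absent for $j=J$.

The likelihood ratio of two standard Gaussians at distance $a$ has $r$-th moment $\exp(r(r-1)a^2/2)$. Conditioning successively on the rounds gives

$$
\mathbb E\Lambda^r\le\exp\big(r(r-1)\tau_j^2/2\big)\qquad(r\ge1).
$$

Since $\mathbb E\Lambda=1$, the case $r=2$ gives $\mathbb E(\Lambda-1)^2\le e^{\tau_j^2}-1\le2\tau_j^2$.

For the second claim, take $r=(\log2)/\tau_j^2\ge2$ and use $(\Lambda-2)_+^2\le4(\Lambda/2)^r$. Since $\tau_j^{-2}\ge25\log M$,

$$
\mathbb E(\Lambda-2)_+^2\le4\exp\Big(-\frac{(\log2)^2}{2\tau_j^2}\Big)\le4M^{-6}\le M^{-4}.\qquad\square
$$

### A.2 Accuracy of the Target Shards

**Lemma A.2 (The last shard).** *We have $\|A_J-g\|_K^2\le10/m$.*

*Proof.* Since $F_J=0$, the vector $A_{J,t}$ is an unweighted sample mean. Expand $\|A_{J,t}-g_t\|^2$ over pairs of examples. The diagonal terms contribute at most $4/m_J\le4/m$.

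For examples $z,\tilde z$ in different positions of $D_J$, let

$$
Y=\langle q_t(z)-g_t,\ q_t(\tilde z)-g_t\rangle ,
$$

and let $\Lambda$ be the ratio for replacing $z$. By (4), $\mathbb E[\Lambda Y]=0$. Since $|Y|\le4$, Lemma A.1 gives

$$
\mathbb EY=\mathbb E[(1-\Lambda)Y]\le4\sqrt2\,\tau_J\le6/M.
$$

Adding the two contributions proves the claim. $\square$

The next lemma is the main step. The error of level $j+1$ enters with coefficient one, so the errors of the levels only add.

**Lemma A.3 (One level of the cascade).** *For $1\le j<J$,*

$$
\|A_j-g\|_K^2\le\|A_{j+1}-g\|_K^2+\frac{50}m .
$$

*Proof.* Let $\Phi(x)=\int_0^x\phi$, write $F=F_{j,K+1}$, and let $\widehat{\mathbb E}$ denote the average over $D_j$. We bound

$$
\Gamma=\mathbb E\big[\mathbb E_\star F-\widehat{\mathbb E}\,\Phi(F)\big]
$$

from both sides.

*Lower bound.* Since $\phi$ is 1-Lipschitz, $\Phi(x+h)\le\Phi(x)+\phi(x)h+h^2/2$. For $z\in D_j$, we also have $\mathbb E_t\langle y_{j,t},q_t(z)\rangle^2\le\|d_{j,t}\|^2+s_j^2$. Hence

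$$
\mathbb E_t\widehat{\mathbb E}\,\Phi(F_{j,t+1})\le\widehat{\mathbb E}\,\Phi(F_{j,t})+\lambda_j\langle d_{j,t},A_{j,t}\rangle+\frac{\lambda_j^2}2\big(\|d_{j,t}\|^2+s_j^2\big).
$$

On the other hand, $\mathbb E[\mathbb E_\star F]=\lambda_j\sum_t\mathbb E\langle d_{j,t},g_t\rangle$. Sum the display over $t$, subtract, and apply (3) with $v=g_t$. This gives

$$
\frac{2\Gamma}{\lambda_jK}\ge(1-\lambda_j)\|d_j\|_K^2+\|A_j-g\|_K^2-\|A_{j+1}-g\|_K^2-\lambda_js_j^2. \tag{5}
$$

*Upper bound.* Fix $z\in D_j$ and its ratio $\Lambda$. The function $F$ is determined by the transcript, and $\Pi'$ has the same law as $\Pi$. Thus (4) gives $\mathbb E[\mathbb E_\star F]=\mathbb E[\Lambda F(z)]$.

For $a\in[0,2]$, the concave function $x\mapsto ax-\Phi(x)$ is maximized at $x=a-1$, with value $(a-1)^2/2$. Taking $a=\min\{\Lambda,2\}$ yields

$$
\Lambda F(z)-\Phi(F(z))\le\tfrac12(\Lambda-1)^2+(\Lambda-2)_+|F(z)|. \tag{6}
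$$

To control the last term, write

$$
F(z)=\lambda_j\sum_t\langle d_{j,t},q_t(z)\rangle+\lambda_js_j\sum_t\langle\xi_{j,t},q_t(z)\rangle .
$$

The first part is at most $4\lambda_jK\le\tau_jM/10$ in absolute value. The second is a martingale with second moment at most $\lambda_j^2s_j^2K=\tau_j^2$. Therefore $(\mathbb EF(z)^2)^{1/2}\le\tau_jM$.

By Lemma A.1 and the Cauchy–Schwarz inequality, the right-hand side of (6) has expectation at most $\tau_j^2+\tau_j/M$. Since $j<J$, we have $\tau_j>1/M$. Averaging over $z\in D_j$ gives $\Gamma\le2\tau_j^2$.

Substituting this in (5) and using (2),

$$
\|A_j-g\|_K^2-\|A_{j+1}-g\|_K^2\le5\delta_j=\frac{50}m.\qquad\square
$$

Lemmas A.2 and A.3, together with $m\ge M/(4J)$ and $J\le\log_2M$, give

$$
\|A_1-g\|_K^2\le\frac{50J}m\le\frac{200(\log_2M)^2}M. \tag{7}
$$

### A.3 Accuracy of the Reweighted General Data

This part is a multiplicative-weights argument with an entropic projection (Herbster and Warmuth, 2001). For a bounded function $F$, define

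$$
\Psi(F)=\sup_{w'\in\mathcal W}\big\{\mathbb E_{\rm tr}[w'F]-\mathrm{KL}(w')\big\},
$$

so that $\Psi(0)=0$.

**Lemma A.4.** *Suppose that $w=\min\{\rho,e^{F+c}\}$ has $\mathbb E_{\rm tr}w=1$. Then every bounded function $f$ satisfies $\Psi(F+f)\le\Psi(F)+\log\mathbb E_{\rm tr}[we^f]$.*

*Proof.* Let $w'\in\mathcal W$ have finite $\mathrm{KL}(w')$. The function $F+c-\log w$ is nonnegative, and it is positive only where $w=\rho\ge w'$. Both weightings have mean one, so

$$
\mathbb E_{\rm tr}[w'(F-\log w)]\le\mathbb E_{\rm tr}[w(F-\log w)]\le\Psi(F).
$$

It follows that

$$
\mathbb E_{\rm tr}[w'(F+f)]-\mathrm{KL}(w')\le\Psi(F)+\mathbb E_{\rm tr}\Big[w'\log\frac{we^f}{w'}\Big].
$$

By Jensen's inequality, the last term is at most $\log\mathbb E_{\rm tr}[we^f]$. $\square$

**Proof of Theorem 3.2.** Apply Lemma A.4 in group $p$ with $f=\lambda_0\langle y_{0,t}^{(p)},q_t^{(p)}\rangle$. By Jensen's inequality, the Gaussian expectation can be moved inside the logarithm. Since $\|q_t^{(p)}\|\le C_p$,

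$$
\begin{aligned}
\mathbb E_t\Psi(F_{0,t+1}^{(p)})-\Psi(F_{0,t}^{(p)})
&\le\log\mathbb E_{\rm tr}\Big[w_t^{(p)}e^{\lambda_0\langle d_{0,t}^{(p)},q_t^{(p)}\rangle}\Big]+\frac{\lambda_0^2s_0^2C_p^2}2\\
&\le\lambda_0\langle d_{0,t}^{(p)},A_{0,t}^{(p)}\rangle+\frac{\lambda_0^2C_p^2}2\big(\|d_{0,t}^{(p)}\|^2+s_0^2\big).
\end{aligned}
$$

The second line is Hoeffding's lemma. Summing over $p$ and $t$, with $\sum_pC_p^2=1$,

$$
\sum_p\mathbb E\Psi(F_{0,K+1}^{(p)})\le\lambda_0\sum_t\mathbb E\langle d_{0,t},A_{0,t}\rangle+\frac{\lambda_0^2K}2\big(\|d_0\|_K^2+s_0^2\big).
$$

Let $h_t=g_w(\theta_t)$ for the comparator $w$. Since $w$ is fixed, $h_t$ is fixed under $\mathbb E_t$. Using $w^{(p)}$ in the supremum that defines $\Psi$ gives

$$
\sum_p\mathbb E\Psi(F_{0,K+1}^{(p)})\ge\lambda_0\sum_t\mathbb E\langle d_{0,t},h_t\rangle-b .
$$

Combine the two bounds, apply (3) with $v=h_t$, and drop the nonnegative term $\|A_0-h\|_K^2$. By (2),

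$$
(1-\lambda_0)\|d_0\|_K^2\le\|A_1-h\|_K^2+3\delta_0 .
$$

Since $m_1\ge M/3$, we have $3\delta_0\le225\sqrt{b\log M}/M$. Using $(1-\lambda_0)^{-1/2}\le1+\lambda_0$ and the triangle inequality,

$$
\|A_0-g\|_K\le(1+\lambda_0)\|h-g\|_K+(2+\lambda_0)\|A_1-g\|_K+(1+\lambda_0)\sqrt{3\delta_0}.
$$

By (2) and (7), the last two terms total at most

$$
\frac{42\log M+16(b\log M)^{1/4}}{\sqrt M}\le45\sqrt{\mathcal V},
$$

where we used the Cauchy–Schwarz inequality and $42^2+16^2\le45^2$. Since $\|A_0-g\|_K^2=\mathrm{MSE}$ and $\|h-g\|_K^2=\mathcal B(w)$, this proves the oracle inequality.

For the last statement, take $w=d\mathbb P_\star/d\mathbb P_{\rm tr}$, which has $\mathcal B(w)=0$. $\square$

### A.4 Trajectory Analysis

**Proof of Theorem 3.3.** Put the general batches, the selection coins and the checkpoint indices in the seed. The checkpoints are then admissible.

Fix a step $r$ in round $t$ and condition on the past. The update (1) has mean $\bar u=g_{w_t}(\vartheta_r)$. Its $n$ summands are independent, so

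$$
\mathbb E\|u_r-\bar u\|^2\le\sum_p\frac n{k^2}\cdot\frac kn\,C_p^2=\frac{C^2}k .
$$

Write $g=g_\star(\vartheta_r)$. Smoothness and $\eta\le1/\beta$ give

$$
\begin{aligned}
\mathbb E\mathcal L_\star(\vartheta_{r+1})-\mathcal L_\star(\vartheta_r)
&\le-\eta\langle g,\bar u\rangle+\frac{\beta\eta^2}2\Big(\|\bar u\|^2+\frac{C^2}k\Big)\\
&\le-\frac\eta2\|g\|^2+\frac\eta2\|\bar u-g\|^2+\frac{\beta\eta^2C^2}{2k}.
\end{aligned}
$$

This is the descent lemma of Hu et al. (2026), with the batch noise separated from the mean.

The checkpoint index of round $t$ is uniform, and is independent of $w_t$ and of that round's iterates. Hence the average of $\mathbb E\|\bar u-g\|^2$ over all $T$ steps equals $\mathrm{MSE}$. Taking expectations and summing over $r$ proves the theorem. $\square$

**Proof of Corollary 3.4.** The weighting $w=d\mathbb P_\star/d\mathbb P_{\rm tr}$ satisfies $w\le1/\alpha\le\rho$, $\mathrm{KL}(w)\le b$ and $\mathcal B(w)=0$. Theorem 3.2 gives $\mathrm{MSE}\le2025\,\mathcal V\le\varepsilon^2/3$. The choices of $\eta$ and $T$ bound each of the other two terms in Theorem 3.3 by $\varepsilon^2/3$. The last claim follows by applying the Polyak–Łojasiewicz inequality at each iterate. $\square$

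### A.5 Proofs of the Negative Results

**A universal loss.** Given a finite example space $\mathcal Z$, enumerate all functions $\mathcal Z\to\{-1,0,1\}$. Take $d=1$, and let $\partial_\theta\ell(i;\cdot)$ be the $i$-th function. Set this derivative to zero at the remaining integers, and interpolate linearly. Assumption 1 holds, and choosing a checkpoint amounts to choosing any of these functions as the gradient.

**Proof of Proposition 3.1.** Let $\mathbb P_{\rm tr}$ be uniform on $[2M]\times\{\pm1\}$, and let $\mathbb P_\star$ be uniform on $[2M]\times\{1\}$. Use the universal loss, with gradients $q(i,e)=ef_i$ for $f\in\{\pm1\}^{2M}$.

Each such gradient equals $1$ on exactly half of the pool. The feasible set is therefore $[-1,1]$, and the rule outputs the sample mean of $f$.

In round $i\le2M$, take $f$ equal to $1$ at $i$ and to $-1$ elsewhere. The output reveals whether $i$ was sampled. In all later rounds, take $f=-1$ on the sampled indices and $f=1$ on the others. The output is then $-1$, whereas the population gradient is nonnegative. $\square$

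**Proof of Theorem 3.5.** Set

$$
N=\lfloor2M\sqrt b\rfloor,\qquad v=\frac{\sqrt b}{800M},\qquad \nu=\frac{1-v}{2v}.
$$

Then $M\sqrt b\le N\le K$, $v\le1/800$ and $Nv\le b/400$.

*Step 1: a random target.* Let $\mathbb P_{\rm tr}$ be uniform on $\mathcal Z=[M^2]\times\{\pm1\}^N$, with the universal loss. Draw $\mu_1,\dots,\mu_N$ independently with density proportional to $(1-\mu^2)^{\nu-1}$ on $[-1,1]$. The moments of this symmetric Beta law are

$$
\mathbb E\mu_r^2=\frac1{2\nu+1}=v,\qquad \mathbb E\mu_r^4=\frac3{(2\nu+1)(2\nu+3)}\le3v^2 .
$$

For each label $h\in[M^2]$, each $r\le N$ and each prefix $e_{<r}\in\{\pm1\}^{r-1}$, draw an independent uniform sign $\pi(h,e_{<r})$. The hidden features of $z=(h,e)$ are

$$
x_r(z)=e_r\,\pi(h,e_{<r}).
$$

For each $h$, the map $e\mapsto x$ is a bijection. Under $\mathbb P_\star$, let the label be uniform and, independently of it, let the features be independent signs with means $\mu_r$.

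Then $\mathrm{KL}(\mathbb P_\star\|\mathbb P_{\rm tr})\le\sum_r\mu_r^2$. By Markov's inequality, the event $\mathcal A=\{\sum_r\mu_r^2\le b\}$ fails with probability at most $1/400$.

*Step 2: the checkpoints.* Use $N$ blocks of $\lfloor K/N\rfloor$ rounds, and ignore any remaining rounds. Let $\bar a_r$ be the average answer in block $r$. Let $\chi$ denote clipping to $[-\sqrt v,\sqrt v]$, and put $c_r=\chi(\bar a_r)$.

Call $z$ *active* in block $r$ if

$$
\sum_{s\le r'}c_s\big(x_s(z)-\mu_s\big)\le4\sqrt{Nv}\qquad\text{for every }r'<r.
$$

Throughout block $r$, use the checkpoint whose gradient is $x_r(z)$ for active $z$ and zero otherwise. The population gradient is $p_r\mu_r$, where $p_r$ is the target probability of being active. For any fixed values of the $c_s$, Kolmogorov's maximal inequality gives $p_r\ge15/16$.

*Step 3: the answers have little correlation with the means.* Let $z_1,\dots,z_M$ be the target set, and put $X_{i,r}=x_r(z_i)$. The event $\mathcal D$ that their labels are distinct has probability at least $1/2$, and is independent of $(\mu,\pi,X)$. We condition on $\mathcal D$ in Steps 3 and 4.

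Each coordinate of each sampled string $e$ is then masked by its own uniform sign. Thus the sample points, together with all signs $\pi$ not attached to one of their prefixes, are independent of $(\mu,X)$.

Let $I_r$ index the sample points that are active in block $r$. Let $\mathcal H_r$ be the $\sigma$-field generated by:

- the sample points, the unattached signs and the estimator's randomness;
- all $\mu_s$ and $X_{i,s}$ with $s<r$;
- the features $X_{i,r}$ with $i\in I_r$.

The first two items determine the earlier blocks and the active set. The gradient function of block $r$ uses an attached sign at depth $r$ only when the corresponding sample point is active. Hence that function, and therefore $c_r$, is $\mathcal H_r$-measurable.

The first two items are also independent of $\mu_r$ and $(X_{i,r})_i$. Beta conjugacy therefore gives

$$
\mathbb E[\mu_r\mid\mathcal H_r]=\frac{\sum_{i\in I_r}X_{i,r}}{|I_r|+2\nu},
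\qquad\text{so}\qquad
\mathbb E\sum_{i\in I_r}c_r(X_{i,r}-\mu_r)=2\nu\,\mathbb E[c_r\mu_r].
$$

For each $i$, the sum of $c_r(X_{i,r}-\mu_r)$ over its active blocks is at most $4\sqrt{Nv}+2\sqrt v\le6\sqrt{Nv}$. Summing over the blocks gives

$$
2\nu\sum_r\mathbb E[c_r\mu_r]\le6M\sqrt{Nv}. \tag{8}
$$

*Step 4: accurate answers would have more correlation.* Suppose that

$$
\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_r(\bar a_r-p_r\mu_r)^2\Big]<\frac{Nv}{100}. \tag{9}
$$

For $u\ge0$, we have $\min\{u^2,u\}\ge u^2-\frac4{27}u^4$. Taking $u=|\mu_r|/\sqrt v$ gives $\mathbb E[\mu_r\chi(\mu_r)]\ge5v/9$. Since $\chi$ is 1-Lipschitz and bounded by $\sqrt v$,

$$
|c_r-\chi(\mu_r)|\le\mathbf 1_{\mathcal A}|\bar a_r-p_r\mu_r|+\frac{|\mu_r|}{16}+2\sqrt v\,\mathbf 1_{\mathcal A^c}.
$$

Multiply by $|\mu_r|$, sum over $r$, and apply the Cauchy–Schwarz inequality. We obtain

$$
\sum_r\mathbb E[c_r\mu_r]\ge Nv\Big(\frac59-\frac1{10}-\frac1{16}-\frac1{10}\Big)\ge\frac{Nv}4 .
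$$

Since $2\nu v=1-v$, (8) now gives $\sqrt N\le25M\sqrt v$. That is, $N\le625M^2v<M\sqrt b$, a contradiction. So (9) is false.

*Step 5: conclusion.* By convexity, the average squared error in block $r$ is at least $(\bar a_r-p_r\mu_r)^2$. Also $\lfloor K/N\rfloor/K\ge1/(2N)$ and $\Pr(\mathcal D)\ge1/2$. Without the conditioning, the average squared error over all rounds, multiplied by $\mathbf 1_{\mathcal A}$, therefore has expectation at least $v/400$.

Some realization of $(\mu,\pi)$ in $\mathcal A$ thus has expected error at least $v/400\ge10^{-6}\sqrt b/M$. That realization specifies the target and the checkpoint rule. $\square$

**Proof of Proposition 3.6.** Let $\mathbb P_{\rm tr}$ be uniform on $\{\pm1\}$, and let $\mathbb P_\star$ have mean $\mu\in(-1,1)$, so that $\mathbb P_\star\le2\mathbb P_{\rm tr}$. Take

$$
\ell(\theta;z)=\tfrac12\big(\sqrt{1+\theta^2}-z\theta\big).
$$

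This loss is nonnegative and $\tfrac12$-smooth, and its gradient is bounded by one. Moreover,

$$
g_\star(\hat\theta)=\tfrac12(\hat\mu-\mu),\qquad\text{where }\hat\mu=\hat\theta\big/\sqrt{1+\hat\theta^2}.
$$

The minimax squared error for estimating the mean of a random sign from $M$ draws is $(1+\sqrt M)^{-2}$ (Hodges and Lehmann, 1950). This is at least $1/(4M)$, which proves the claim. $\square$
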